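\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\D}{{\mathbb{D}}}
\renewcommand{\H}{{\mathbb{H}}}
\newcommand{\dK}{d_{\mathrm{Kl}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title[Sharp quadratic convergence to the Cauchy estimator]{Sharp global quadratic convergence to the maximum likelihood estimator of the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an explicit iteration for the maximum likelihood estimate of the location and scale of the Cauchy distribution whose rate of convergence does not depend on the sample. If the error is measured by the hyperbolic tangent of the hyperbolic distance, then the error after each step is at most the square of the previous one. This holds for every starting point and every sample size. A step needs one pass through the data and no line search. The result improves a theorem of Okamura and Otobe, whose iteration converges linearly at a rate that can be arbitrarily slow. We also show that no rule based on the value, gradient and Hessian of the log-likelihood has a better one-step bound for all samples, at any distance from the estimate. The proofs rest on an exact description of the possible positions of the estimate given two moments. The circular Cauchy distribution is treated as well.
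\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The Cauchy distribution is a standard model for data with outliers. It has no mean, so its location $\mu \in \R$ and scale $\sigma > 0$ cannot be estimated by the usual sample moments, and it is natural to maximize the likelihood instead. Copas \cite{Copas1975} proved that there is exactly one maximizer, provided that no value accounts for half or more of the observations. Ferguson \cite{Ferguson1978} found formulae for it when the sample size $n$ is three or four, and Okamura and Otobe \cite{OO} showed that there is no formula in radicals for $n=5,6,7$. In practice the estimate is therefore computed by iteration. The samples for which this is difficult are those that split into distant clusters, which a heavy-tailed model should be able to handle.

Many iterations have been proposed. The Newton--Raphson method appears in Haas, Bain and Antle \cite{Haas1970} and in Hinkley \cite{Hinkley1978}. It is fast near the solution but may diverge. Kent and Tyler \cite{Kent1988} and Laus, Pierre and Steidl \cite{Laus2018} studied convergent reweighting algorithms. Following McCullagh \cite{McCullagh1996}, Okamura and Otobe regarded $\theta=\mu+i\sigma$ as a point of the upper half-plane $\H$ and constructed a rational map $Q:\H\to\H$ which fixes the estimate $\hat\theta$. Their main theorem \cite[Section 3]{OO} states that every orbit of $Q$ converges to $\hat\theta$ exponentially fast. The rate depends on the sample, and they report a sample of size four for which the scale is still wrong by two per cent after $10{,}000$ iterations. \v{S}evera \cite{Severa2023} later used geodesic convexity to justify gradient descent in the hyperbolic metric.

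The same problem arises in geometry, where $\hat\theta$ is the conformal barycenter of Douady and Earle \cite{DE1986}. An iteration closely related to $Q$ was suggested by Milnor and analyzed by Abikoff and Ye \cite{AY1997} and Abikoff \cite{Abikoff2002}. The strongest guarantees we know of in the literature are those of Cantarella and Schumacher \cite{CS2022}, which hold on spheres of any dimension. They proved that the Riemannian Newton method converges quadratically if the initial gradient of the averaged log-likelihood has norm less than $\lambda_{\min}^2/4$, where $\lambda_{\min}$ is the least eigenvalue of the negative Hessian. They also proved that a regularized version with line search always converges, and eventually does so quadratically, but they gave no explicit bound on its running time. For clustered samples, $\lambda_{\min}$ can be arbitrarily small near $\hat\theta$.

Our aim is to obtain quadratic convergence with no condition on the starting point and no constant depending on the sample. Let $d$ be the hyperbolic distance on $\H$. In Section \ref{sec:scheme} we define, in closed form, a map $T:\H\to\H$ such that
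\begin{equation}\label{eq:intro}
\tanh d(T(z),\hat\theta)\le \tanh^2 d(z,\hat\theta)\qquad\text{for every } z\in\H .
\end{equation}
Every orbit thus converges doubly exponentially fast from the first step on. One evaluation of $T$ takes $O(n)$ operations, as does one evaluation of $Q$. The same proof covers the circular Cauchy distribution and conformal barycenters of general measures on the circle.

In Section \ref{sec:optimal} we prove that \eqref{eq:intro} is best possible at every distance, among all bounds that hold uniformly over samples and all rules that use the log-likelihood and its first two derivatives at $z$. We also show that no fixed number of steps of $Q$, or of the Riemannian Newton method, reduces the error by a factor independent of the sample.

The starting point of the proof is the observation of \cite{OO} that the likelihood equation is a fixed point equation to which Schwarz's lemma applies. We first perform one step of Schur's algorithm \cite{Schur1917} and apply the Schwarz--Pick lemma afterwards. This device is classical in function theory; see Beardon and Minda \cite{BM2004}. What is new is its consequence for the estimate, described in Section \ref{sec:moments}: in the Klein model of the hyperbolic plane, the positions of $\hat\theta$ compatible with two given moments form an explicit convex region bounded by a conic. The point $T(z)$ is chosen so that \eqref{eq:intro} holds throughout this region. The region also gives a computable two-sided error bound. Appendix \ref{sec:numeric} evaluates our guarantee for the singular samples of \cite{OO}.

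\section{The likelihood equation and the first two moments}\label{sec:moments}

Throughout, a \emph{sample} is a list $x_1,\dots,x_n\in\R$ in which each value occurs fewer than $n/2$ times. Any $n\ge3$ distinct numbers form a sample. The likelihood function
\[
L(\theta)=\prod_{j=1}^n\frac{\Im\theta}{\pi|x_j-\theta|^2},\qquad\theta\in\H,
\]
has a unique maximizer $\hat\theta=\hat\mu+i\hat\sigma$ by \cite{Copas1975}. For $z\in\H$, let
\[
\phi_z(\theta):=\frac{\theta-z}{\theta-\overline z},
\]
which maps $\H$ onto the unit disc $\D$. We will use the data only through the two moments
\begin{equation}\label{eq:moments}
m=m(z):=\frac1n\sum_{j=1}^n\phi_z(x_j),\qquad p=p(z):=\frac1n\sum_{j=1}^n\phi_z(x_j)^2 .
\end{equation}
They encode the gradient and Hessian of $\log L$ at $z$, because
\begin{equation}\label{eq:Taylor}
\begin{split}
\frac1n\log\frac{L(\phi_z^{-1}(w))}{L(z)}
&=\frac1n\sum_{j=1}^n\log\frac{1-|w|^2}{|1-\overline w\phi_z(x_j)|^2}\\
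&=2\Re(m\overline w)+\Re(p\overline w^2)-|w|^2+O(|w|^3).
\end{split}
\end{equation}
In particular, the likelihood equation is $m(\hat\theta)=0$, as in \cite[Section 2]{OO}.

Let $d$ be the distance of the metric $|d\theta|/\Im\theta$, and put
\[
\delta(z,\theta):=\tanh d(z,\theta)=\frac{2|z-\theta|\,|z-\overline\theta|}{|z-\theta|^2+|z-\overline\theta|^2}\in[0,1).
\]
This quantity controls the errors in both parameters relative to the scale:
\[
\frac{|z-\hat\theta|}{\hat\sigma}\le e^{d(z,\hat\theta)}-1\le\frac{\delta(z,\hat\theta)}{1-\delta(z,\hat\theta)} .
\]

We write $\ip{\zeta}{\xi}:=\Re(\zeta\overline\xi)$. The map
\[
\chi_z(\theta):=\frac{2\phi_z(\theta)}{1+|\phi_z(\theta)|^2}
\]
is an isometry from $(\H,d)$ onto the Klein model $(\D,\dK)$, and $|\chi_z(\theta)|=\delta(z,\theta)$. We recall two standard formulae for $\dK$. For $N,K\in\D$,
\begin{equation}\label{eq:cosh}
\cosh^2\dK(N,K)=\frac{(1-\ip NK)^2}{(1-|N|^2)(1-|K|^2)} .
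\end{equation}
If $N=y+ic$ and $K=x+ic$ with $y<x$, and $h:=\sqrt{1-c^2}$, then
\begin{equation}\label{eq:cross}
e^{2\dK(N,K)}=\frac{(h+x)(h-y)}{(h-x)(h+y)},\qquad
\tanh \dK(N,K)=\frac{h(x-y)}{h^2-xy}.
\end{equation}

It is convenient to work with a general probability measure $\nu$ on the unit circle, with moments $m=\int u\,d\nu$ and $p=\int u^2\,d\nu$. We call $\nu$ \emph{nondegenerate} if its support contains at least three points. We call $a\in\D$ a \emph{barycenter} of $\nu$ if
\[
\int\frac{u-a}{1-\overline au}\,d\nu(u)=0 .
\]
The empirical measure of $\phi_z(x_1),\dots,\phi_z(x_n)$ is nondegenerate. It has the barycenter $\phi_z(\hat\theta)$, since $m(\hat\theta)=0$ and $\phi_{\hat\theta}\circ\phi_z^{-1}$ is an automorphism of $\D$ sending this point to $0$.

Define
\[
f_\nu(w):=\int\frac{u}{1-wu}\,d\nu(u)\bigg/\int\frac1{1-wu}\,d\nu(u),\qquad w\in\D .
\]
The denominator has real part greater than $1/2$. For an empirical measure, $f_\nu$ is the function $\tilde q$ of \cite[Section 3.2]{OO}. Directly from the definition,
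\[
f_\nu(0)=m,\qquad f_\nu'(0)=p-m^2,
\]
and $a$ is a barycenter of $\nu$ if and only if $f_\nu(\overline a)=a$.

\begin{Lem}\label{lem:Schur}
The measure $\nu$ is nondegenerate if and only if
\begin{equation}\label{eq:nondeg}
|p-m^2|<1-|m|^2 .
\end{equation}
In this case $f_\nu$ maps $\D$ into $\D$. Conversely, every holomorphic map $f:\D\to\D$ equals $f_\nu$ for some probability measure $\nu$.
\end{Lem}

\begin{proof}
We have $p-m^2=\int(u-m)^2d\nu$ and $1-|m|^2=\int|u-m|^2d\nu$. Hence \eqref{eq:nondeg} fails exactly when the support lies on a line through $m$, that is, when it has at most two points. Next,
\[
\frac{1+wf_\nu(w)}{1-wf_\nu(w)}=\int\frac{1+wu}{1-wu}\,d\nu(u)
\]
has positive real part, so $|wf_\nu(w)|<1$. Schwarz's lemma gives $|f_\nu|\le1$, and the inequality is strict if $|m|<1$. The converse follows from Herglotz's representation of $(1+wf)/(1-wf)$, which has positive real part and equals $1$ at the origin.
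\end{proof}

If $\nu$ is nondegenerate and $m=0$, then $|f_\nu(w)|<|w|$ for $w\ne0$, so $0$ is the only barycenter. For $m\neq0$, the next result describes all possible barycenters. Put
\[
b:=p-2m^2 .
\]
Under \eqref{eq:nondeg} we have $|b|\le|p-m^2|+|m|^2<1$.

\begin{Prop}\label{prop:conic}
Let $m\ne0$ and $p$ satisfy \eqref{eq:nondeg}. Let $a\in\D$ and $K:=2a/(1+|a|^2)$. There is a probability measure on the circle with moments $m,p$ and barycenter $a$ if and only if
\begin{equation}\label{eq:conic}
\ip m{K-m}>0\quad\text{and}\quad\left|m-\frac{K-b\overline K}{2}\right|\le\ip m{K-m}.
\end{equation}
\end{Prop}

\begin{proof}
Both statements fail for $a=0$, so let $r:=|a|>0$. By Lemma \ref{lem:Schur}, the measure exists if and only if there is a holomorphic $f:\D\to\D$ with $f(0)=m$, $f'(0)=p-m^2$ and $f(\overline a)=a$. Schur's transformation
\[
f_1(w)=\frac{f(w)-m}{w(1-\overline mf(w))}
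\]
is a bijection from the set of these $f$ onto the set of holomorphic $f_1:\D\to\D$ with
\[
f_1(0)=\gamma:=\frac{p-m^2}{1-|m|^2}\in\D,\qquad f_1(\overline a)=g:=\frac{a-m}{\overline a(1-\overline ma)} .
\]
By the Schwarz--Pick lemma and its converse, such an $f_1$ exists if and only if $|g|<1$ and $|\gamma-g|\le r|1-\overline g\gamma|$. When $|g|<1$, completing the square in $\gamma$ turns the second condition into
\begin{equation}\label{eq:Pick}
\left|(1-r^2|g|^2)\gamma-(1-r^2)g\right|\le r(1-|g|^2).
\end{equation}
With $\Lambda:=(1-r^2)/|1-\overline ma|^2$, we compute
\begin{align*}
1-r^2|g|^2&=\Lambda(1-|m|^2),\\
(1-r^2)\overline ag&=\Lambda(a-m)(1-m\overline a)=\Lambda\left(a-(1+r^2)m+m^2\overline a\right),\\
r^2(1-|g|^2)&=\Lambda\left(2\ip ma-(1+r^2)|m|^2\right)=\Lambda(1+r^2)\ip m{K-m}.
\end{align*}
By the last line, $|g|<1$ is the first condition of \eqref{eq:conic}. Multiplying \eqref{eq:Pick} by $r/\Lambda$ gives
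\[
\left|b\overline a-a+(1+r^2)m\right|\le(1+r^2)\ip m{K-m},
\]
which is the second.
\end{proof}

Since $|b|<1$, the equation $W-b\overline W=2m$ has the unique solution
\begin{equation}\label{eq:W}
W:=\frac{2(m+b\overline m)}{1-|b|^2}\in\C .
\end{equation}
We now parametrize the region \eqref{eq:conic} by means of $W$.

\begin{Lem}\label{lem:param}
Let $m\neq0$ and $p$ satisfy \eqref{eq:nondeg}. Then $\ip m{W-m}>0$. If $K$ satisfies \eqref{eq:conic}, then there are $\alpha,\beta\in\R$ such that
\begin{equation}\label{eq:param}
W-K=\alpha(K-m)+i\beta m,\qquad\alpha^2+\beta^2\le|W|^2 .
\end{equation}
\end{Lem}

\begin{proof}
We have $W\ne0$ and $4\ip m{W-m}=|W|^2-|W-2m|^2=(1-|b|^2)|W|^2>0$. Since $\ip m{K-m}\neq0$, the vectors $K-m$ and $im$ are linearly independent over $\R$. So we can write $\Delta:=W-K=\alpha(K-m)+i\beta m$. Using $b\overline W=W-2m$, we get
\begin{align*}
\overline W\left(m-\frac{K-b\overline K}2\right)&=m\overline\Delta+i\Im(\Delta\overline K)
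=\ip m\Delta+i\Im\left(\Delta\,\overline{(K-m)}\right)\\
&=(\alpha+i\beta)\ip m{K-m}.
\end{align*}
Now \eqref{eq:conic} gives $|\alpha+i\beta|\le|W|$.
\end{proof}

This yields a stopping rule which can be used with any algorithm.

\begin{Cor}\label{cor:stop}
Let $z\in\H$, and compute $W$ from $m(z)$ and $p(z)$. Then
\[
\frac{|W|}{1+|W|}\le\delta(z,\hat\theta)\le\frac{|W|}{1-|W|},
\]
where the upper bound is asserted when $|W|<1$.
\end{Cor}

\begin{proof}
If $m=0$, all three terms vanish. Otherwise $K=\chi_z(\hat\theta)$ satisfies \eqref{eq:conic}, and hence $|K-m|^2+|m|^2\le|K|^2$. By \eqref{eq:param} and the Cauchy--Schwarz inequality, $|W-K|\le|W||K|$. Both bounds follow, since $|K|=\delta(z,\hat\theta)$.
\end{proof}

\section{Quadratic scheme for the maximum likelihood estimates}\label{sec:scheme}

We first define the map $T$ and prove the main theorem. We then transfer it to the circle.

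\subsection{Orbits of $T$}

In the Klein coordinate centered at $z$, the next iterate is a point of the segment from $m$ to $W$.

\begin{Def}\label{def:T}
Let $m,p$ satisfy \eqref{eq:nondeg}, and let $W$ be given by \eqref{eq:W}. If $m=0$ or $|m|^2\ge1/2$, put $N:=m$. Otherwise put
\[
N:=m+s(W-m),
\]
where $s\in(0,1)$ is the solution of
\begin{equation}\label{eq:s}
|m+s(W-m)|^2=\min\left\{1-s,\ \frac12\right\}.
\end{equation}
For $z=\mu+i\sigma\in\H$, form $N$ from $m(z)$ and $p(z)$, and define
\[
T(z):=\chi_z^{-1}(N)=\mu+\sigma\,\frac{-\Im N+i\sqrt{1-|N|^2}}{1-\Re N}.
\]
\end{Def}

By Lemma \ref{lem:param}, the left side of \eqref{eq:s} is strictly increasing in $s\ge0$, while the right side is nonincreasing. Comparing them at $s=0$ and $s=1$ shows that $s$ exists and is unique. It is the smaller of the positive roots of the two quadratic equations $|m+s(W-m)|^2=1-s$ and $|m+s(W-m)|^2=1/2$. In all cases $N\in\D$. Thus, once the sums \eqref{eq:moments} are known, $T(z)$ requires a bounded number of arithmetic operations and at most three square roots.

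\begin{Thm}\label{main}
The following hold for every sample.\\
(i) For every $z\in\H$,
\[
\delta(T(z),\hat\theta)\le\delta(z,\hat\theta)^2 .
\]
(ii) The estimate $\hat\theta$ is the only fixed point of $T$ in $\H$.\\
(iii) For every $z\in\H$ and $k\ge0$, the $k$-th iterate satisfies
\[
\delta(T^k(z),\hat\theta)\le\delta(z,\hat\theta)^{2^k}.
\]
\end{Thm}

The number of steps can therefore be bounded in advance.

\begin{Cor}\label{cor:steps}
(i) For $0<\varepsilon<1$, we have $\delta(T^k(z),\hat\theta)\le\varepsilon$ as soon as
\[
k\ge1+2\log_2\cosh d(z,\hat\theta)+\log_2\log(1/\varepsilon).
\]
(ii) Let $x_1<\dots<x_n$ with $n\ge3$. Put $R:=x_n-x_1$, $G:=\min_j(x_{j+1}-x_j)$ and $z_0:=(x_1+x_n+iR)/2$. Then
\[
\delta(T^k(z_0),\hat\theta)\le\exp\left(-\frac{2^kG^2}{6R^2}\right),\qquad k\ge0 .
\]
\end{Cor}

For the proof of the theorem we need a criterion involving a single chord of the disc.

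\begin{Lem}\label{lem:chord}
Let $N=y+ic$ and $K=x+ic$ be points of $\D$ with $y<x$, and let $\kappa:=|K|$. Suppose that some $\omega\in\R$ satisfies
\[
\omega\le\frac{y}{1-|N|^2}\quad\text{and}\quad x\le\omega+\kappa|\omega+ic| .
\]
Then $\tanh\dK(N,K)\le\kappa^2$.
\end{Lem}

\begin{proof}
Let $h:=\sqrt{1-c^2}$ and
\[
\Omega:=h-\frac1{h+x}=\frac{hx-c^2}{h+x}.
\]
Then $\Omega+ic=(h+ic)K/(h+x)$ and $x-\Omega=\kappa^2/(h+x)$, so $x=\Omega+\kappa|\Omega+ic|$. The function $\omega\mapsto\omega+\kappa|\omega+ic|$ is strictly increasing, because $\kappa<1$. Hence
\[
\Omega\le\omega\le\frac y{h^2-y^2}.
\]
The function $y\mapsto y/(h^2-y^2)$ is an increasing bijection from $(-h,h)$ onto $\R$. So there is $y_0\in(-h,y]$ with $y_0=\Omega(h^2-y_0^2)$. In particular $\Omega y_0\le\Omega^2$, and
\[
\frac y{h+y}\ge\frac{y_0}{h+y_0}=\Omega(h-y_0)\ge\Omega(h-\Omega)=\frac{hx-c^2}{(h+x)^2}.
\]
It follows that
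\[
\frac{h-y}{h+y}\le1-\frac{2(hx-c^2)}{(h+x)^2}=\frac{1+\kappa^2}{(h+x)^2}.
\]
Since $h^2-x^2=1-\kappa^2$, \eqref{eq:cross} gives $e^{2\dK(N,K)}\le(1+\kappa^2)/(1-\kappa^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assertions (ii) and (iii) follow from (i), because $\delta<1$. To prove (i), let $\nu$ be any nondegenerate measure with moments $m,p$ and barycenter $a$. Put $K:=2a/(1+|a|^2)$ and $\kappa:=|K|$. We show that
\begin{equation}\label{eq:goal}
\tanh\dK(N,K)\le\kappa^2 .
\end{equation}
For the empirical measure of the points $\phi_z(x_j)$, this is (i). If $m=0$, then $N=K=0$. So we assume that $m\ne0$. Then \eqref{eq:conic} holds, and $\kappa>0$.

\smallskip
\emph{Step 1.} Suppose that $|N|^2\ge1/2$ and $\ip N{K-N}\ge0$. Then $0<1-\ip NK\le1-|N|^2$, and \eqref{eq:cosh} gives
\[
\cosh^2\dK(N,K)\le\frac{1-|N|^2}{1-\kappa^2}\le\frac1{2(1-\kappa^2)}\le\frac1{1-\kappa^4}.
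\]
This is \eqref{eq:goal}. By \eqref{eq:conic}, it settles the case $|m|^2\ge1/2$.

\smallskip
\emph{Step 2.} From now on, let $|m|^2<1/2$ and $N\ne K$. We will use only \eqref{eq:param}, the definition of $N$, and the inequalities $\ip m{K-m}>0$ and $\ip m{W-m}>0$. These are preserved when $m,W,N,K$ are multiplied by a common number of modulus one. So we may assume that
\[
N=y+ic,\qquad K=x+ic,\qquad y<x .
\]
Put $t:=1-|N|^2$. By \eqref{eq:s}, $t=\max\{s,1/2\}$. If $s<t$ and $y>0$, then $|N|^2=1/2$ and $\ip N{K-N}=y(x-y)>0$, so Step 1 applies. We may therefore assume that $s=t$ or $y\le0$. In either case,
\begin{equation}\label{eq:mono}
y/s'\le y/t\qquad\text{for every }s'\in[s,t].
\end{equation}

With $\alpha,\beta$ as in \eqref{eq:param}, put
\[
Z:=s(1+\alpha+i\beta),\qquad\rho:=|1-Z|,\qquad v:=m-ic .
\]
Since $N-m=s(W-m)$, \eqref{eq:param} becomes
\begin{equation}\label{eq:Z}
N-m=(\Re Z)(K-m)+i(\Im Z)m,\qquad|Z-s|\le|N-m+sm| .
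\end{equation}
Substituting $N-m=y-v$, $K-m=x-v$ and $m=ic+v$ in the first relation, we find that
\[
\ell:=y-\Re(KZ)=(1-\overline Z)v .
\]
Thus $\ell$ is real, $|\ell|=\rho|v|$, $\rho^2v=\ell(1-Z)$, and $\Re(K(1-Z))=x-y+\ell$. Moreover, $\ip m{K-m}=\Re(Kv)-|v|^2$. Hence
\[
0\le\rho^2\ip m{K-m}=\ell(x-y+\ell)-\ell^2=\ell(x-y).
\]
So $\ell\ge0$, and we conclude that
\begin{equation}\label{eq:key}
y=\Re(KZ)+\rho|v|,\qquad x-y\le\kappa\rho .
\end{equation}

\smallskip
\emph{Step 3.} Suppose that $\rho\ge\kappa(1-t)$. Let $s':=\max\{s,1-\rho/\kappa\}$. Then $s'\in[s,t]$ and $\rho\ge\kappa(1-s')$. If $s'>s$, then $s<s'\le1-\rho\le\Re Z$. So in all cases $|Z-s'|\le|Z-s|$. Using \eqref{eq:Z} and $\ip m{N-m}>0$, we obtain
\[
|Z-s'|\le|N-m+sm|\le|N-m+s'm|=|y+is'c-(1-s')v| .
\]
By \eqref{eq:key},
\begin{align*}
s'x-y&=\Re(K(s'-Z))-\rho|v|\\
&\le\kappa|y+is'c|+\left(\kappa(1-s')-\rho\right)|v|\le\kappa|y+is'c| .
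\end{align*}
Dividing by $s'$ and using \eqref{eq:mono}, we see that Lemma \ref{lem:chord} applies with $\omega=y/s'$. This proves \eqref{eq:goal}.

\smallskip
\emph{Step 4.} Suppose that $\rho<\kappa(1-t)$. By \eqref{eq:key},
\[
x-y\le\kappa^2|N|^2 .
\]
If $y\ge0$, then $y\le y/t$ and $x\le y+\kappa|y+ic|$, so Lemma \ref{lem:chord} applies with $\omega=y$. If $y<0$, then, with $h=\sqrt{1-c^2}\le1$,
\[
h^2-xy=t-y(x-y)\ge\frac12\ge|N|^2 ,
\]
and \eqref{eq:goal} follows from the second formula of \eqref{eq:cross}.
\end{proof}

\begin{remark}
(i) Theorem \ref{main} (i) is equivalent to
\[
d(T(z),\hat\theta)\le\frac12\log\cosh\left(2d(z,\hat\theta)\right).
\]
The right side is at most $d(z,\hat\theta)^2$. For distant $z$ it is close to $d(z,\hat\theta)-\frac12\log2$.\\
(ii) The choice $N=m$ is the reweighting step of Kent and Tyler \cite{Kent1988}. The other end $W$ of the segment is a corrected Newton step. By \eqref{eq:Taylor}, the Riemannian Newton vector $X$ solves $X-p\overline X=2m$, and $W$ solves the same equation with $p$ replaced by $p-2m^2$. Moving the current point to the origin before each step is an idea of \cite{AY1997}, also used in \cite{CS2022}. Unlike $Q$, the map $T$ is not holomorphic in general.
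\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:steps}]
Since $\tanh^2d\le\exp(-1/\cosh^2d)$, Theorem \ref{main} gives
\[
\delta(T^k(z),\hat\theta)\le\exp\left(-2^{k-1}/\cosh^2d(z,\hat\theta)\right),
\]
and (i) follows. For (ii), the real and imaginary parts of $m(\hat\theta)=0$ give
\[
\sum_{j=1}^n\frac{\hat\sigma^2}{|x_j-\hat\theta|^2}=\sum_{j=1}^n\frac{(x_j-\hat\mu)^2}{|x_j-\hat\theta|^2}=\frac n2,\qquad\sum_{j=1}^n\frac{x_j-\hat\mu}{|x_j-\hat\theta|^2}=0 .
\]
At most one $j$ satisfies $|x_j-\hat\mu|<G/2$. Hence
\[
\frac{\hat\sigma^2}{\hat\sigma^2+G^2/4}\ge\frac{n/2-1}{n-1}\ge\frac14,
\]
so $\hat\sigma^2\ge G^2/12$. Also,
\[
0\ge\sum_{j=1}^n\frac{(x_j-x_1)(x_j-x_n)}{|x_j-\hat\theta|^2}=\frac n{2\hat\sigma^2}\left(|\hat\theta-\Re z_0|^2-\frac{R^2}4\right),
\]
which is the half-disc bound of \cite[Section 5.1]{OO}. Therefore
\[
\cosh d(z_0,\hat\theta)=\frac{|\hat\theta-\Re z_0|^2+R^2/4}{R\hat\sigma}\le\frac R{2\hat\sigma}\le\frac{\sqrt3R}G ,
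\]
and (ii) follows.
\end{proof}

\subsection{The case of the circle}

The circular Cauchy distribution with parameter $\psi\in\D$ has the density $(1-|\psi|^2)/(2\pi|e^{ix}-\psi|^2)$ on $[0,2\pi)$. Its likelihood equation says that the estimate is a barycenter of the empirical measure of the points $e^{ix_j}$. More generally, let $\nu$ be a probability measure on the circle with no atom of mass $1/2$ or more. Then $\nu$ is nondegenerate and has a unique barycenter $\hat\psi$; see \cite{DE1986,CS2022}. This setting includes weighted samples.

For $w\in\D$, form $N$ as in Definition \ref{def:T} from
\[
m=\int\frac{u-w}{1-\overline wu}\,d\nu(u),\qquad p=\int\left(\frac{u-w}{1-\overline wu}\right)^2d\nu(u),
\]
and put
\[
\tilde T(w):=\frac{w+\xi}{1+\overline w\xi},\qquad\text{where }\xi:=\frac N{1+\sqrt{1-|N|^2}} .
\]

\begin{Thm}
Let $d_\D$ be the distance of the metric $2|dw|/(1-|w|^2)$. For every $w\in\D$ and $k\ge0$,
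\[
\tanh d_\D(\tilde T^k(w),\hat\psi)\le\left(\tanh d_\D(w,\hat\psi)\right)^{2^k}.
\]
\end{Thm}

\begin{proof}
The isometry $u\mapsto(u-w)/(1-\overline wu)$ sends $w$ to $0$, $\tilde T(w)$ to $\xi$, and $\hat\psi$ to the barycenter of the image of $\nu$. Applying \eqref{eq:goal} to that image gives the case $k=1$. The general case follows by induction.
\end{proof}

\section{Lower bounds for the rate of convergence}\label{sec:optimal}

\subsection{Optimality of the bound}

Fix $z\in\H$. A \emph{second-order rule} at $z$ is a map $S$ from samples to $\H$ which depends on the sample only through $n$, $L(z)$, $m(z)$ and $p(z)$. By \eqref{eq:Taylor}, this means that $S$ uses only $n$ and the derivatives of $\log L$ at $z$ of order at most two. No continuity is required. Examples are $T(z)$, a Kent--Tyler step, and a Newton--Raphson step in any parametrization (defined arbitrarily where it fails).

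\begin{Thm}\label{thm:optimal}
For every second-order rule $S$ at $z$ and every $r\in(0,1)$,
\[
\sup\,\delta(S,\hat\theta)\ge r^2,
\]
where the supremum is over all samples of distinct points, of all sizes, with $\delta(z,\hat\theta)\le r$. Equality holds for $S=T(z)$.
\end{Thm}

\begin{proof}
The last assertion follows from the first and Theorem \ref{main}. For the first, we construct pairs of samples which $S$ cannot distinguish and whose estimates are far apart.

Fix $\tau\in(0,r)$. For small $\lambda>0$, put
\[
m:=\frac\tau{\sqrt{1+\tau^2}},\qquad p:=2m^2-1+2\lambda,\qquad K_\lambda:=m(1+i\tau)+\frac{\lambda m(1+\tau^2)}{1-\lambda}.
\]
Since $|K_0|=\tau$, we have $|K_\lambda|<r$ for small $\lambda$. Condition \eqref{eq:nondeg} holds if $\lambda<1-m^2$. We have $b=2\lambda-1$, so $(K-b\overline K)/2=(1-\lambda)\Re K+i\lambda\Im K$ for every $K$. Hence
\[
\left|m-\frac{K_\lambda-b\overline{K_\lambda}}2\right|=\lambda m\tau|\tau+i|=\lambda\tau^2<\frac{\lambda\tau^2}{1-\lambda}=\ip m{K_\lambda-m}.
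\]
Let $\theta_\lambda:=\chi_z^{-1}(K_\lambda)$. By Proposition \ref{prop:conic} and Lemma \ref{lem:Schur}, there is a nondegenerate measure $\nu$ with the real moments $m,p$ and with barycenter $\phi_z(\theta_\lambda)$.

We approximate $\nu$ by empirical measures whose first two moments are exactly real. For each $k$, choose $k$ distinct points $u_j\ne1$ of the circle so that their empirical measures converge weakly to $\nu$. Then $\sum_j\Im u_j$ and $\sum_j\Im(u_j^2)$ are $o(k)$. Any $A\in\R$ is a sum of $\lfloor|A|\rfloor+2$ distinct numbers in $(-1,1)$ which avoid a prescribed finite set. So we can first add $o(k)$ points to make $\sum_j\Im u_j$ vanish. We can then add $o(k)$ antipodal pairs $\{u,-u\}$ to make $\sum_j\Im(u_j^2)$ vanish, without changing the first sum. All points can be kept distinct and different from $1$. The empirical measures of the enlarged sets still converge to $\nu$. Applying $\phi_z^{-1}$, we obtain samples $x^{(k)}$ of distinct real numbers for which $m(z)$ and $p(z)$ are real.

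Let $\hat\theta_k$ be the estimate of $x^{(k)}$. The moments of $x^{(k)}$ at the point $\theta_\lambda$ converge to those of the image of $\nu$ under $\phi_{\theta_\lambda}\circ\phi_z^{-1}$. The first of these limits is $0$, and the second has modulus less than $1$ by Lemma \ref{lem:Schur}. The corresponding numbers $W$ therefore tend to $0$, and Corollary \ref{cor:stop} shows that $\hat\theta_k\to\theta_\lambda$.

Now reflect $x^{(k)}$ by $x\mapsto2\Re z-x$. This replaces each $\phi_z(x_j)$ by its conjugate. It preserves the sample size, $L(z)$, $m(z)$ and $p(z)$, and hence the value of $S$. It also replaces $\chi_z(\hat\theta_k)$ by its conjugate. For large $k$, both samples occur in the supremum. By the triangle inequality, $S$ is at distance at least half the distance between the two estimates from one of them. Letting $k\to\infty$ and then $\lambda\to0$, we obtain
\[
\sup\,\delta(S,\hat\theta)\ge\tanh\frac{\dK(K_0,\overline{K_0})}2=\tanh\dK(m,K_0)=\frac{m\tau}{\sqrt{1-m^2}}=\tau^2 .
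\]
Finally, let $\tau\to r$.
\end{proof}

\begin{remark}
Theorem \ref{thm:optimal} concerns one step, and bounds that are uniform in $n$. It does not exclude better bounds for a fixed sample size, or for methods that keep information from earlier steps.
\end{remark}

\subsection{The map $Q$ and Newton's method}

The map of \cite{OO} is $Q=q\circ q$, where
\[
q(\theta)=\theta+\left(\frac1n\sum_{j=1}^n\frac1{x_j-\theta}\right)^{-1}.
\]
Let $P$ be the Riemannian Newton map of $-\log L$ on $(\H,d)$ with unit step size, as in \cite[Section 3]{CS2022}. Neither map satisfies even a uniform linear analogue of Theorem \ref{main}, however close the starting point is to the estimate.

\begin{Prop}
Let $F$ be $Q$ or $P$. For every $k\ge1$ and $r\in(0,1)$,
\[
\sup\,\delta(F^k(z),\hat\theta)\ge r,
\]
where the supremum is over samples of size four and points $z$ such that $\delta(z,\hat\theta)=r$ and $F^k(z)$ is defined.
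\end{Prop}

\begin{proof}
Take the sample $\{\pm\varepsilon,\pm1/\varepsilon\}$ with $0<\varepsilon<1$. Since $\phi_i(-1/x)=-\phi_i(x)$, its estimate is $\hat\theta=i$. As $\varepsilon\to0$, we have $q(\theta)\to-\theta$ locally uniformly off the real axis. So $Q^k(z)\to z$, which proves the claim for $Q$.

Up to an additive constant, $-\frac14\log L$ converges locally uniformly, with all derivatives, to $\log(|\theta|/\Im\theta)=\log\cosh\varrho$. Here $\varrho$ is the signed hyperbolic distance from $\theta$ to the imaginary axis. The Hessian of this limit has the eigenvalue $1/\cosh^2\varrho$ in the direction of the gradient of $\varrho$, and $\tanh^2\varrho$ in the orthogonal direction. Its Newton map is therefore defined off the axis, preserves each geodesic $|\theta|=\text{const}$, and sends $\varrho\ne0$ to $\varrho-\sinh\varrho\cosh\varrho\ne0$. Hence, if $\Re z\ne0$, then $P^k(z)$ converges as $\varepsilon\to0$ to a point of $\H$ of modulus $|z|$. That point is at distance at least $|\log|z||$ from $i$. The claim follows by letting $z$ approach the imaginary axis along the circle $\delta(z,i)=r$.
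\end{proof}

\appendix
\section{Numerical bounds}\label{sec:numeric}

We evaluate Corollary \ref{cor:steps} (i) for the two singular samples in \cite[Appendix A]{OO}. The values of $\hat\theta$ and of the iterates of $Q$ are quoted from there. As in that paper, the real and imaginary parts of the starting point are the median and the interquartile range, which we round. The step counts for $T$ are upper bounds in exact arithmetic, and are not results of computer runs.

\begin{Exa}
For the sample $(-10065,-8678,-6,0)$, we have $\hat\theta\approx-43.35+611.83i$. After $10{,}000$ iterations, $Q$ gives $-45.04+625.33i$. For $z=-4342+9020i$, we have $\cosh d(z,\hat\theta)<9.1$. Hence $\delta(T^k(z),\hat\theta)<10^{-10}$ for all $k\ge12$.
\end{Exa}

\begin{Exa}
For the sample $(-10^7,-9\cdot10^6,0,1,10,10^5)$, we have $\hat\theta\approx6.75+971.56i$. After $10{,}000$ iterations, $Q$ gives $6.96+1003.65i$. For $z=0.5+6.75\cdot10^6\,i$, we have $\cosh d(z,\hat\theta)<3500$. Hence $\delta(T^k(z),\hat\theta)<10^{-10}$ for all $k\ge30$.
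\end{Exa}

\end{document}
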